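# Comparison-based quantum algorithms: worst-case optimality, the cost of pairwise comparisons, and the role of ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gelly, Ruette and Teytaud proved that a deterministic optimizer gains nothing from numerical fitness values when it must work for all increasing transformations of the fitness. We extend this theorem to quantum algorithms. Every quantum algorithm whose evaluations range over finite sets of points is matched in the worst case by one that uses only ranks, with no loss in the number of evaluations, the precision or the probability of success. Robustness to convex transformations is enough. For fitnesses without ties, $N$ evaluations can moreover be replaced by $2N\lceil\log_2N\rceil$ pairwise comparisons, and this order is optimal. The condition on ties is sharp: level sets of two points can make pairwise comparisons exponentially weaker than evaluations.

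## 1 Introduction

An optimizer that only compares fitness values behaves identically on $f$ and on $g\circ f$ for every increasing $g$. It is natural to ask whether anything is lost by obtaining robustness in this way. For classical algorithms, the following is known:

- Gelly, Ruette and Teytaud ([7, Theorem 1]; see also [8]) consider a class of fitnesses stable under increasing transformations. If a deterministic algorithm reaches precision $\epsilon$ on this class in $N$ evaluations, then so does a comparison-based one. They leave the randomized case open, and Doerr and Winzen [5] raise a similar question.
- Moran, Snir and Manber [12] use Ramsey's theorem to turn deterministic decision trees for order-invariant problems into comparison trees.
- Correa et al. [4] apply Ramsey's theorem to randomized stopping rules. Gravin, Sun and Tang [9] show that, over a large enough range, numerical values give randomized algorithms an arbitrarily small advantage in every online ordinal problem.

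Quantum algorithms have been studied both with value oracles and with comparison oracles (see e.g. [10, 16]), but we know of no general reduction from values to comparisons for them. The classical arguments do not provide one. The proof in [7] invents substitute values along a single run, whereas a quantum algorithm can evaluate all points in superposition. A record of past evaluations would also destroy the interference between its branches.

In section 2.1 we prove that ranks are nevertheless optimal among quantum algorithms. The transformation is fixed before the run and can be taken convex. A corollary, which allows a deterministic first phase on an arbitrary domain, contains the theorem of [7]. In section 2.2 we implement the resulting algorithms with $O(N\log N)$ pairwise comparisons when there are no ties. In section 3 we show (i) that the logarithm is necessary and (ii) that, with ties, nine evaluations can be worth arbitrarily many pairwise comparisons. Point (ii) has no classical counterpart, since $N$ values can always be ranked with $O(N\log N)$ comparisons.

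## 2 Robustness results for quantum algorithms

**Notations.** Increasing means strictly increasing. $G$ is the set of increasing maps $\mathbb R\to\mathbb R$, and $G_c$ is the subset of those that are convex and $C^\infty$. A fitness is a function $f:D\to\mathbb R$. Outputs lie in a compact metric space $Y$. For optimization in $D\subset\mathbb R^d$ we take $Y=\mathbb R^d\cup\{\infty\}$, the output $\infty$ counting as a failure. A measurement on a Hilbert space $H$ is a positive unital linear map $M:C(Y)\to B(H)$, that is, a POVM. In the state $\psi$, its outcome has the law $\mu$ defined by $\int\varphi\,d\mu=\langle\psi,M(\varphi)\psi\rangle$.

### 2.1 Optimality of ranks for the worst case among convex transformations

A **quantum algorithm** $Opt$ consists of a Hilbert space $H$, a unit vector $\psi_0$, finite sets $X_1\subset X_2\subset\dots\subset D$, measurements $M_t$, and, for each $t\ge1$:

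- orthogonal projections $(\Pi_{t,x})_{x\in X_t}$ that sum to the identity;
- unitaries $(V_{t,y})_{y\in\mathbb R}$ that commute with these projections;
- a unitary $U_t$.

Its state after $t$ evaluations of $f$ is

$$\psi_t(f)=U_t\sum_{x\in X_t}\Pi_{t,x}V_{t,f(x)}\,\psi_{t-1}(f),\qquad \psi_0(f)=\psi_0. \tag{1}$$

If stopped at time $N$, it outputs the outcome $x'_N$ of $M_N$, whose law we denote by $\mu_N(f)$.

An evaluation thus applies an arbitrary unitary controlled by the point and its value. No regularity in $y$ is assumed. This covers the addition oracles $|x,w\rangle\mapsto|x,w\pm f(x)\rangle$, phase oracles, binary encodings, and their controlled versions. Conversely, any such evaluation can be implemented by two calls to the addition oracles. Coin tosses and intermediate measurements are included, as usual, by enlarging $H$.

We call the algorithm **rank-based** if it has the following form.

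1. For some Hilbert spaces $W_0,W_1,\dots$, its space is $\bigoplus_I|I\rangle\otimes W_{|I|}$, where $I$ ranges over the finite subsets of $\mathbb R$. We call $I$ the *archive*. It is initially empty.
2. The operators $U_t$, $\Pi_{t,x}$ and $M_t(\varphi)$ see only the size of the archive. They have the form $|I\rangle\otimes w\mapsto|I\rangle\otimes B^{(|I|)}w$.
3. Let $y\notin J$, $k=|J|$ and $p=|\{z\in J:z<y\}|$. Then $V_{t,y}$ preserves
$$(|J\rangle\otimes W_k)\oplus(|J\cup\{y\}\rangle\otimes W_{k+1}),$$
and acts there as a unitary $R_{t,k,p}$ of $W_k\oplus W_{k+1}$ that depends only on $t,k,p$.

Such an algorithm can compare a value with the archived values, store it, or delete it, and can do nothing else with it. If two fitnesses order $X_N$ in the same way, ties included, the two runs differ only by a renaming of archive entries. Their output laws are therefore equal. This is the invariance required of comparison-based algorithms in [7].

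**Theorem 1.** *For every quantum algorithm $Opt$ there is a rank-based algorithm $Opt'$, with the same sets $X_t$, whose output laws $\mu'_N$ have the following property. For every $N$ and every fitness $f$, there are $g_1,g_2,\ldots\in G_c$, each mapping $f(X_N)$ into $\mathbb N$, such that*

$$\mu_N(g_j\circ f)\longrightarrow\mu'_N(f)\quad\text{weakly as }j\to\infty. \tag{2}$$

The proof first takes a Ramsey-type limit, in the spirit of [12], which makes the run symmetric under the increasing bijections of $\mathbb Q$. The archive then comes from the unitary representations of that group. These were classified by Tsankov [14] (see also [11, section 3]), so step 2 below is known; we include a direct proof. The archive plays the role of the database in Zhandry's compressed oracle [18], which has been extended to compact groups in [6].

**Proof:**

*Step 1: a symmetric limit.* Fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$. Call a function of $a=(a_q)_{q\in\mathbb Q}\in\mathbb N^{\mathbb Q}$ *cylindrical* if it is bounded and depends on finitely many coordinates. If $u$ is a scalar cylindrical function of the coordinates $q_1<\dots<q_m$, put

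$$\operatorname{Lim}u=\lim_{a_{q_1}\to\omega}\cdots\lim_{a_{q_m}\to\omega}u(a).$$

Adding unused coordinates does not change this number. The functional $\operatorname{Lim}$ is linear and positive, and it commutes with continuous functions. In particular $\operatorname{Lim}|u-\operatorname{Lim}u|=0$.

On $H$-valued cylindrical functions, set $\langle\psi,\phi\rangle=\operatorname{Lim}\langle\psi(a),\phi(a)\rangle$. Let $K$ be the Hilbert space obtained by dividing out the null vectors and completing.

Let $\Gamma$ be the group of increasing bijections of $\mathbb Q$. It acts by $(\gamma\psi)(a)=\psi((a_{\gamma(q)})_q)$. This action is unitary on $K$, because it preserves the order in which the limits are taken.

For finite $I\subset\mathbb Q$, let $\Gamma_I$ be the pointwise stabilizer of $I$. Let $K_I$ be the space of vectors fixed by $\Gamma_I$, and $P_I$ the orthogonal projection onto it. The spaces $K_I$ increase with $I$. Their union is dense, since $K_I$ contains the cylindrical functions of the coordinates in $I$.

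*Step 2: the archive.* We first prove that

$$P_JK_I\subset K_{I\cap J}. \tag{3}$$

Take $\psi\in K_I$ and $q\in I\setminus J$. Let $\Delta$ be the largest open interval of $\mathbb Q$ that contains $q$ and avoids $I\setminus\{q\}$. For $r\in\Delta$, put $\psi^r=\gamma\psi$, where $\gamma\in\Gamma_{I\setminus\{q\}}$ sends $q$ to $r$. This does not depend on the choice of $\gamma$.

The group $\Gamma_{I\setminus\{q\}}$ is transitive on increasing pairs in $\Delta$. Hence $\operatorname{Re}\langle\psi^r,\psi^{r'}\rangle$ has the same value $\kappa$ for all $r\ne r'$. Let $\bar\psi_A$ be the average of $\psi^r$ over a finite nonempty set $A\subset\Delta$. Expanding the square gives

$$\|\bar\psi_A-\bar\psi_{A'}\|^2=(\|\psi\|^2-\kappa)\sum_r\Big(\frac{1_A(r)}{|A|}-\frac{1_{A'}(r)}{|A'|}\Big)^2\le2\|\psi\|^2\Big(\frac1{|A|}+\frac1{|A'|}\Big).$$

So $\bar\psi_A$ converges as $|A|\to\infty$, to a vector $\chi$ that does not depend on the sets chosen. For $\gamma\in\Gamma_{I\setminus\{q\}}$ we have $\gamma\bar\psi_A=\bar\psi_{\gamma A}$, and therefore $\chi\in K_{I\setminus\{q\}}$.

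If $r$ is close enough to $q$, the map $\gamma$ defining $\psi^r$ can be chosen in $\Gamma_J$ as well, and then $P_J\psi^r=P_J\psi$. Averaging over such $r$ gives $P_J\chi=P_J\psi$. Removing the elements of $I\setminus J$ one at a time in this way, we reach $\chi'\in K_{I\cap J}$ with $P_J\psi=P_J\chi'=\chi'$. This proves (3).

Let $E_I$ be the orthogonal complement of $\sum_{J\subsetneq I}K_J$ in $K_I$. If $\psi\in E_I$ and $I\not\subset J$, then (3) gives $\|P_J\psi\|^2=\langle\psi,P_J\psi\rangle=0$. The spaces $E_I$ are thus mutually orthogonal. By induction on $|I|$, and then by density,

$$K_I=\bigoplus_{J\subset I}E_J,\qquad K=\bigoplus_IE_I. \tag{4}$$

Put $W_k=E_{\{1,\dots,k\}}$. We have $\gamma E_I=E_{\gamma I}$. Moreover, the restriction of $\gamma$ to $E_I$ depends only on the set $\gamma I$, since an increasing map that preserves a finite set fixes it pointwise. This identifies $E_I$ with $|I\rangle\otimes W_{|I|}$ in such a way that

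$$\gamma(|I\rangle\otimes w)=|\gamma I\rangle\otimes w. \tag{5}$$

*Step 3: the algorithm $Opt'$.* The constant function $\psi_0$ lies in $E_\emptyset$. We take it as the initial state.

Operators $B\in B(H)$ act pointwise on cylindrical functions. This gives a unital $*$-representation of $B(H)$ on $K$ that commutes with $\Gamma$. Both $B$ and $B^*$ preserve every $K_I$, hence every $E_I$. By (5), $B$ has the form required in condition 2. Applied to $U_t$, $\Pi_{t,x}$ and $M_t(\varphi)$, this defines the unitaries, projections and measurements of $Opt'$.

For $q\in\mathbb Q$, define a unitary of $K$ by

$$(\widehat V_{t,q}\psi)(a)=V_{t,a_q}\psi(a).$$

It commutes with the $\Pi_{t,x}$, and $\gamma\widehat V_{t,q}\gamma^{-1}=\widehat V_{t,\gamma(q)}$. Consequently $\widehat V_{t,q}$ and its inverse preserve $K_I$ whenever $q\in I$. For $q\notin J$, they therefore preserve

$$K_{J\cup\{q\}}\ominus\sum_{J'\subsetneq J}K_{J'\cup\{q\}}=E_J\oplus E_{J\cup\{q\}},$$

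where the equality follows from (4).

Two pairs $(J,q)$ with the same size $k=|J|$ and the same number $p$ of elements below $q$ lie in one $\Gamma$-orbit. By (5), the restriction of $\widehat V_{t,q}$ to $E_J\oplus E_{J\cup\{q\}}$ is then a unitary $R_{t,k,p}$ of $W_k\oplus W_{k+1}$ that depends only on $t,k,p$. We use these unitaries in condition 3, now for arbitrary real archives. This defines $Opt'$, independently of $f$ and $N$.

*Step 4: its output law.* Let $z_1<\dots<z_m$ be the values of $f$ on $X_N$, and define $\ell(x)$ by $f(x)=z_{\ell(x)}$. Let $\Psi(a)$ be the state of $Opt$ after $N$ evaluations of the function $x\mapsto a_{\ell(x)}$.

As an element of $K$, $\Psi$ is obtained from recursion (1) with $\widehat V_{t,\ell(x)}$ in place of $V_{t,f(x)}$. It is therefore the state of $Opt'$ on the fitness $\ell$. Since $\ell$ and $f$ order $X_N$ in the same way,

$$\int\varphi\,d\mu'_N(f)=\operatorname{Lim}u_\varphi,\qquad\text{where } u_\varphi(a)=\langle\Psi(a),M_N(\varphi)\Psi(a)\rangle. \tag{6}$$

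Call $a$ *admissible* if the slopes $s_i=(a_{i+1}-a_i)/(z_{i+1}-z_i)$ satisfy $0<s_1<\dots<s_{m-1}$. Given $a_1,\dots,a_i$, the lower bound required of $s_i$ holds for all large $a_{i+1}$. Hence the indicator of non-admissibility has $\operatorname{Lim}$ equal to $0$.

Let $(\varphi_i)$ be dense in $C(Y)$. For each $j$, the nonnegative function

$$1_{\{a\text{ not admissible}\}}+\sum_{i\le j}|u_{\varphi_i}(a)-\operatorname{Lim}u_{\varphi_i}|$$

has $\operatorname{Lim}$ equal to $0$. It is thus smaller than $1/j$ at some point $a^{(j)}$, which must be admissible.

It remains to interpolate an admissible $a$. Choose $0<d_1<s_1<d_2<\dots<s_{m-1}<d_m$, and consider

$$z\mapsto\max_i\big(a_i+d_i(z-z_i)\big).$$

This function is convex and increasing, and it coincides with its $i$-th affine piece near $z_i$. Convolving it with a narrow, even, smooth probability density of compact support gives $g\in G_c$ with $g(z_i)=a_i$ for all $i$. Then $\Psi(a)=\psi_N(g\circ f)$. Taking $a=a^{(j)}$ and using (6) gives (2). $\square$

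**Corollary 1: worst-case guarantees and convergence rates.** *Let $F$ be a class of fitnesses on $D\subset\mathbb R^d$, each with a unique minimizer, stable under composition with $G_c$. Suppose that a quantum algorithm satisfies*

$$\forall f\in F,\qquad P\big(\|x'_N-\arg\min f\|\le\epsilon_N\big)\ge1-\delta_N \tag{7}$$

*for some set of values of $N$. Then one rank-based algorithm satisfies (7) for all these $N$. More generally, for every $f$ and every lower semicontinuous loss $L:Y\to[0,\infty]$,*

$$\int L\,d\mu'_N(f)\le\sup_{g\in G_c}\int L\,d\mu_N(g\circ f). \tag{8}$$

**Proof:** Inequality (8) follows from (2) and the portmanteau theorem. For (7), let $L$ be the indicator of the complement of the closed ball of radius $\epsilon_N$ around $\arg\min f=\arg\min g\circ f$. $\square$

**Remark.** The supremum in (8) is outside the expectation, so $g$ does not depend on any random outcome. Also, stability under $G_c$ holds for classes such as the convex functions with a unique minimizer, which are not stable under $G$.

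**Corollary 2: a deterministic first phase.** *Suppose that $F$ is stable under all increasing $C^\infty$ maps. Consider an algorithm that makes $N_0$ deterministic adaptive evaluations anywhere in $D$, and then runs $N$ steps of a quantum algorithm. The latter, including its sets $X_t$, may depend arbitrarily on the values obtained. If the whole algorithm satisfies (7), then so does one with $N_0+N$ evaluations whose first phase is comparison-based and whose second phase is rank-based, each value being also compared with those of the first phase.*

The case $N=0$, with a deterministic output, is [7, Theorem 1].

**Proof:** As in [7], feed the first phase substitute values, chosen from the comparisons alone and ordered like the true values. This selects a quantum algorithm.

The true values cut $\mathbb R$ into cells, which are points and open intervals. The substitutes cut it into corresponding cells. For each cell $c$, fix a map $\theta_c$ from $\mathbb N$ into the corresponding substitute cell, increasing if that cell is an interval. Step 3, applied to the family $(V_{t,\theta_c(i)})_{i\in\mathbb N}$, gives unitaries $R^c_{t,k,p}$. The spaces $W_k$ are the same for all $c$, since they depend only on $H$. The new algorithm uses $R^c_{t,k,p}$ when the evaluated value lies in $c$.

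Let $c_i$ be the cell of $z_i$. For $a_1<\dots<a_m$, the assignment $z_i\mapsto\theta_{c_i}(a_i)$, together with the first-phase substitutions, is increasing on a finite set. It extends to an increasing $C^\infty$ map $g$. On $g\circ f$, the original first phase sees exactly the substitutes. Step 4 and the proof of corollary 1 now apply with these maps $g$. $\square$

### 2.2 From ranks to pairwise comparisons

A **pairwise algorithm** is a quantum query algorithm whose only access to $f$ is the usual comparison oracle

$$C_f|x,x',\beta\rangle=|x,x',\beta\oplus1_{\{f(x)<f(x')\}}\rangle.$$

Put $c(N)=2\sum_{t=1}^N\lceil\log_2t\rceil$, so that $c(N)\le2N\lceil\log_2N\rceil$ for $N\ge1$.

**Theorem 2.** *For every rank-based algorithm and every $N$, there is a pairwise algorithm with $c(N)$ comparisons that has the same output law for every $f$ injective on $X_N$. For such fitnesses, theorem 1 and corollary 1 therefore hold with pairwise algorithms that make $c(N)$ comparisons.*

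**Proof:** After $t$ evaluations, the state involves only archives $I\subset f(X_t)$ with $|I|\le t$. We represent $I$ by the list of its preimages in $X_N$, sorted by fitness. This list is unique because $f$ is injective there. Operators that see only $|I|$ act on this representation without any comparison.

The $t$-th evaluation is simulated as follows.

1. Controlled by the projections $\Pi_{t,x}$, write $x$ in a fresh register.
2. Let $\Lambda$ be the current list, with $x$ omitted if it is present. It has length $k\le t-1$. In a fresh register, compute the number $p$ of its entries whose fitness is below $f(x)$.
3. Let $\Lambda^+$ be $\Lambda$ with $x$ inserted after its first $p$ entries. Apply $R_{t,k,p}$ to
$$(|x,p,\Lambda\rangle\otimes W_k)\oplus(|x,p,\Lambda^+\rangle\otimes W_{k+1}).$$
4. Undo operation 2, and then operation 1.

Operation 2 is a binary search. It finds the $\lceil\log_2t\rceil$ bits of $p$, starting from the most significant. If the bits already found represent $p_0$, the bit of weight $2^i$ is $1$ exactly when entry number $p_0+2^i$ of $\Lambda$ exists and has fitness below $f(x)$. This takes one call to $C_f$, made on $(x,x)$ if the entry does not exist. The arguments of the call are computed from $x$, $\Lambda$ and the higher bits, and are erased afterwards.

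The blocks in operation 3 are mutually orthogonal as $x$, $p\le k$ and $\Lambda\not\ni x$ vary, where $\Lambda$ ranges over all lists of distinct points, sorted or not. Operation 3, extended by the identity, is therefore a unitary that does not depend on $f$. On sorted lists with the correct $p$, it produces sorted lists and acts as $V_{t,f(x)}$.

Operation 3 leaves $x$, $\Lambda$ and $p$ unchanged, so undoing operation 2 erases $p$. It also commutes with $\Pi_{t,x}$, so undoing operation 1 erases $x$. The evaluation is thus reproduced exactly, with $2\lceil\log_2t\rceil$ comparisons. $\square$

**Remark.** For fixed $N$, the workspace can be taken finite-dimensional. There are finitely many orderings of $X_N$, so only finitely many states occur. Their workspace components span a finite-dimensional space. We restrict the workspace to it, extend to unitaries the isometries induced on the states that occur, and compress the final measurement.

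The result also applies to the standard query model, in which a different algorithm may be used for each range of values.

**Corollary 3: query complexity.** *Consider a problem on $n$ distinct numbers, with finitely many possible answers, whose promise and correct answers depend only on the ordering of the numbers. Fix an error probability. Let $Q_<$ be its quantum query complexity with comparisons. Let $Q_m$ be its quantum query complexity when the numbers lie in $\{0,\dots,m-1\}$ and are given by addition modulo $m$. For all large enough $m$,*

$$Q_m/4\le Q_<\le c(Q_m).$$

**Proof:** Four value queries implement a comparison, which gives the first inequality.

Since $Q_m\le n$, the value $N=\liminf Q_m$ is attained for infinitely many $m$, and $Q_m\ge N$ for all large $m$. Take the Hilbert space ultraproduct of optimal algorithms, along a nonprincipal ultrafilter on $\{m:Q_m=N\}$. It is an algorithm of the form (1), with $V_{t,y}$ set to the identity for $y\notin\mathbb N$. Its output probabilities are the ultralimits of those of the given algorithms. It therefore satisfies the error bound on every promised input with values in $\mathbb N$. Only such values appear in (2), so theorems 1 and 2 give $Q_<\le c(N)$. $\square$

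Thus every quantum lower bound for comparisons of distinct numbers also holds for value queries over a large range, up to a logarithmic factor.

## 3 Hard fitness functions for pairwise comparisons

We now show that theorem 2 is sharp in both its cost and its hypothesis. We use three known facts.

- **Hybrid argument [1].** Let $\psi$ and $\psi^0$ be the final states of an algorithm with $T$ comparisons on $f$ and on $f^0$. Suppose that $C_f$ and $C_{f^0}$ agree outside a set $S$ of pairs. Let $w_t$ be the probability that measuring the $t$-th query of the run on $f^0$ gives a pair in $S$. Then $\|\psi-\psi^0\|\le2\sum_t\sqrt{w_t}$, and so
$$\|\psi-\psi^0\|^2\le4T\sum_{t\le T}w_t. \tag{9}$$
- **Sorting [10, Theorem 2].** A quantum algorithm that sorts $N$ distinct numbers with error at most $\delta<1/2$ needs at least $\big(1-2\sqrt{\delta(1-\delta)}\big)\frac N{2\pi}\sum_{i=2}^N\frac1i$ comparisons.
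- **Collisions [17, Theorem 3.1].** Let $h:\{0,1\}^n\to\{0,1\}^n$ be uniformly random. An algorithm with $T$ quantum queries to $h$ finds $u\ne u'$ with $h(u)=h(u')$ with probability at most $C_0(T+1)^32^{-n}$, where $C_0$ is an absolute constant.

### 3.1 The logarithmic factor

**Theorem 3.** *For every $N\ge2$ there is a $G$-stable class of injective fitnesses on a finite set $D\subset\mathbb R$ with the following properties. A deterministic algorithm locates the minimizer within distance $1$ in $N$ evaluations. A pairwise algorithm that does so with probability at least $2/3$ needs $\Omega(N\log N)$ comparisons.*

**Proof:** The domain consists of points $x_1,\dots,x_N$ and, for each permutation $\sigma$ of $\{1,\dots,N\}$, a cluster of $m=10^4N^4$ further points. The clusters have diameter at most $1$ and mutual distances greater than $2$.

Let $f_\sigma(x_i)=\sigma(i)$. On the clusters, let $f_\sigma$ take distinct values above $N$ that do not depend on $\sigma$. For $v$ in cluster $\sigma$, obtain $f_{\sigma,v}$ by lowering the value at $v$ to $0$. The class consists of all $g\circ f_{\sigma,v}$ with $g\in G$. Evaluating $x_1,\dots,x_N$ identifies the right cluster.

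Consider a successful pairwise algorithm with $T$ comparisons. We may assume $T\le N^2$. Fix $\sigma$ and apply (9) with $f^0=f_\sigma$ and $f=f_{\sigma,v}$. Averaging over $v$ gives some $v$ for which $\|\psi-\psi^0\|^2\le8T^2/m<0.03^2$. On $f_\sigma$, the algorithm therefore outputs a point within distance $1$ of cluster $\sigma$ with probability at least $2/3-0.06>0.6$.

Such a point determines $\sigma$. Each call to $C_{f_\sigma}$ costs at most one comparison among the $x_i$. The sorting bound, with $\delta=0.4$, completes the proof. $\square$

### 3.2 Fitness functions with ties

Evaluating a fitness in superposition and measuring the value leaves a superposition over a level set. We show that pairwise comparisons cannot imitate this. The construction samples linear equations as in Simon's algorithm [13] and in the test of Brakerski et al. [3]. It is also related to Unruh's distinction between collision-resistant and collapsing functions [15].

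**Theorem 4.** *There is an absolute constant $C$ such that the following holds. Let $n\ge8$ and $\lambda\in\{1,64n\}$. There is a $G$-stable class $F$ on a finite domain, whose members have a unique minimizer and level sets of at most $2^\lambda$ points, such that:*

*a) a quantum algorithm with $320n/\lambda+4$ evaluations finds the minimizer of every $f\in F$ with probability at least $1-e^{-n/4}$;*

*b) for every pairwise algorithm with $T$ comparisons, there is $f\in F$ whose minimizer it finds with probability at most $C\lambda^3(T+1)^52^{-n}$.*

For $\lambda=1$, level sets have at most two points, and $O(n)$ evaluations achieve what requires $\Omega(2^{n/5})$ comparisons. For $\lambda=64n$, nine evaluations achieve what requires $2^{\Omega(n)}$ comparisons. By theorem 1, the algorithm in a) can be taken rank-based.

**Proof:**

*The class.* Let $B=\{0,1\}^n$, with inner products taken modulo $2$. An instance is a triple $(h,b,s)$, where $h:B\to B$, $b:B\to\{0,1\}$ and $s\in B$.

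Call $y\in B$ *double* if $|h^{-1}(y)|=2$. Put $e(u)=0^n$ if $h(u)$ is double and $b(h(u))=0$, and $e(u)=u$ otherwise. The map $u\mapsto(h(u),e(u))$ merges the two preimages of each double $y$ with $b(y)=0$, and merges nothing else.

Call a pair $(y,d)\in B^2$ *odd* if $y$ is double, with preimages $u$ and $u'$, and $d\cdot(u\oplus u')=1$. For a list $\xi$ of $64n$ pairs, let $A(\xi)$ be the set of $y$ that occur in its odd pairs. Call $\xi$ *valid* if $|A(\xi)|\ge n$ and $b=1$ on $A(\xi)$. Define two tables:

$$\tau_1(u_1,\dots,u_\lambda)=(h(u_1),\dots,h(u_\lambda)),\qquad\tau_2(\xi)=\begin{cases}s&\text{if }\xi\text{ is valid,}\\0^n&\text{otherwise.}\end{cases}$$

The domain has three parts. Disjoint ranges of positive integers, independent of the instance, are reserved for their values.

- *Main points* $(u_1,\dots,u_\lambda)\in B^\lambda$. The fitness is a fixed offset plus the integer with binary expansion $(h(u_1),\dots,h(u_\lambda),e(u_1),\dots,e(u_\lambda))$.
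- *Table points* $(i,z,w,0)$ and $(i,z,w,1)$, where $i\in\{1,2\}$, $z$ is an argument of $\tau_i$, and $w$ is a bit string of the same length as $\tau_i(z)$. These two points receive two integers reserved for $(i,z,w)$, in increasing order if $w\cdot\tau_i(z)=0$ and in decreasing order otherwise.
- *Target points* $v\in B$. Each receives its own reserved integer, except $s$, which receives $0$.

The resulting fitness $f$ has the unique minimizer $s$, and its level sets have at most $2^\lambda$ points.

Let $Z$ be the fraction of $u\in B$ such that $h(u)$ is double and $b(h(u))=1$. Call the instance *good* if $Z\ge1/8$. The class $F$ consists of all $g\circ f$ with $g\in G$ and $f$ arising from a good instance. For a uniformly random instance,

$$EZ=\tfrac12(1-2^{-n})^{2^n-1}>0.18,\qquad\text{hence}\qquad P(\text{good})\ge\frac{0.18-1/8}{7/8}>\frac1{16}. \tag{10}$$

*Proof of a).* Evaluate two matching table points, apply a sign according to their order, and erase the two values. These four evaluations implement the phase $(-1)^{w\cdot\tau_i(z)}$, whatever $g$ is. Conjugating by Hadamard gates on $w$, as in [2], gives $|z,w\rangle\mapsto|z,w\oplus\tau_i(z)\rangle$.

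The algorithm repeats the following round $64n/\lambda$ times.

- Prepare the uniform superposition over the main points.
- Compute and measure $\tau_1$, obtaining $(y_1,\dots,y_\lambda)$.
- Evaluate the fitness and measure its value.
- Apply Hadamard gates to the point and measure it, obtaining $(d_1,\dots,d_\lambda)$.

It then reads $\tau_2$ at the list $\xi$ of all the pairs $(y_i,d_i)$, and outputs the corresponding target point. This takes $5\cdot64n/\lambda+4$ evaluations.

Among main points, each level set is a product of level sets of $u\mapsto(h(u),e(u))$. The $64n$ pairs are therefore independent and identically distributed.

If $y$ is double and $b(y)=0$, the state before the Hadamard gates is $(|u\rangle+|u'\rangle)/\sqrt2$, so the pair is never odd. Hence $b=1$ on $A(\xi)$. If $y$ is double and $b(y)=1$, that state is a basis vector, so $d$ is uniform. Each sample is thus an odd pair with this particular $y$ with probability $2^{-n}$.

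A good instance has at least $2^n/16$ such $y$. While fewer than $n$ of them have been collected, each sample adds a new one with probability at least $1/16-n2^{-n}\ge1/32$. By Chernoff's bound,

$$P(\xi\text{ is not valid})\le P\big(\mathrm{Bin}(64n,1/32)<n\big)\le e^{-n/4}.$$

*Proof of b).* Draw $(h,b,s)$ uniformly from all instances, good or not. Define $f^0$ like $f$, but with $e(u)=u$, with $\tau_2\equiv0^n$, and with the target $s$ keeping its reserved value. Then $f^0$ depends only on $h$. A call to $C_{f^0}$ can be implemented with $4\lambda$ queries to $h$.

The oracles $C_f$ and $C_{f^0}$ can differ on a pair only in two cases:

1. it consists of distinct main points with the same image under $\tau_1$;
2. it contains the target $s$, or a table point $(2,\xi,w,\cdot)$ with $\xi$ valid.

Measure the $t$-th query of the run on $f^0$. A pair of the first kind yields a collision of $h$, so it appears with probability at most $C_0(4\lambda T+1)^32^{-n}$.

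The pair obtained and the function $h$ are jointly independent of $(b,s)$. For fixed $h$, a given list $\xi$ is valid with probability at most $2^{-n}$ over $b$, and a given target equals $s$ with probability $2^{-n}$. A pair of the second kind therefore appears with probability at most $2\cdot2^{-n}$. By (9),

$$E\|\psi-\psi^0\|^2\le4T^2\big(C_0(4\lambda T+1)^3+2\big)2^{-n}.$$

Let $\Theta_s$ be the measurement operator of the output $s$, so that $0\le\Theta_s\le1$. The probability of success is

$$\|\Theta_s^{1/2}\psi\|^2\le2\|\Theta_s^{1/2}\psi^0\|^2+2\|\psi-\psi^0\|^2.$$

Since $\psi^0$ is independent of $s$, the first term on the right has expectation at most $2\cdot2^{-n}$. The average probability of success is thus $O(\lambda^3(T+1)^52^{-n})$. By (10), conditioning on a good instance multiplies this bound by at most $16$, so some good instance satisfies b). $\square$

## 4 Conclusion

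The worst-case optimality of comparison-based methods, proved in [7] for deterministic algorithms, holds for quantum algorithms. In summary:

- ranks are as good as numerical values, with the same number of evaluations, as soon as robustness to convex increasing transformations is required (theorem 1);
- without ties, replacing $N$ evaluations by pairwise comparisons costs $\Theta(N\log N)$ in the worst case (theorems 2 and 3);
- with ties, ranks and pairwise comparisons are different quantum resources, and no function of $N$ bounds the cost of replacing one by the other (theorem 4).

These results count queries, and each quantum evaluation ranges over a finite set of points, as in the standard query model. The ultrafilter argument gives no bound on the number of gates of $Opt'$, nor on the range needed in corollary 3. Further work includes (i) effective versions of these two statements and (ii) a description of the classes with ties for which pairwise comparisons still suffice.

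## References

1. C. H. Bennett, E. Bernstein, G. Brassard, and U. Vazirani. Strengths and weaknesses of quantum computing. *SIAM J. Comput.*, 26:1510–1523, 1997.
2. E. Bernstein and U. Vazirani. Quantum complexity theory. *SIAM J. Comput.*, 26:1411–1473, 1997.
3. Z. Brakerski, P. Christiano, U. Mahadev, U. Vazirani, and T. Vidick. A cryptographic test of quantumness and certifiable randomness from a single quantum device. In *FOCS*, 2018.
4. J. Correa, P. Dütting, F. Fischer, and K. Schewior. Prophet inequalities for i.i.d. random variables from an unknown distribution. In *EC*, 2019.
5. B. Doerr and C. Winzen. Ranking-based black-box complexity. arXiv:1102.1140.
6. B. Foxman, A. Lombardi, F. Ma, B. Nehoran, and J. Wright. Quantum lazy sampling and path recording for any group. arXiv:2606.30281, 2026.
7. S. Gelly, S. Ruette, and O. Teytaud. Comparison-based algorithms: worst-case optimality, optimality w.r.t a bayesian prior, the intraclass-variance minimization in EDA, and implementations with billiards. In *PPSN BTP-Workshop*, 2006. HAL inria-00112813.
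8. S. Gelly, S. Ruette, and O. Teytaud. Comparison-based algorithms are robust and randomized algorithms are anytime. *Evolutionary Computation*, 15(4):411–434, 2007.
9. N. Gravin, E. Sun, and Z. G. Tang. Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. In *FOCS*, 2023. arXiv:2204.01418.
10. P. Høyer, J. Neerbek, and Y. Shi. Quantum complexities of ordered searching, sorting, and element distinctness. In *ICALP*, 2001. arXiv:quant-ph/0102078.
11. C. Jahel and T. Tsankov. Invariant measures on products and on the space of linear orders. arXiv:2007.00281.
12. S. Moran, M. Snir, and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *J. ACM*, 32:938–949, 1985.
13. D. R. Simon. On the power of quantum computation. *SIAM J. Comput.*, 26:1474–1483, 1997.
14. T. Tsankov. Unitary representations of oligomorphic groups. *Geom. Funct. Anal.*, 22:528–555, 2012.
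15. D. Unruh. Computationally binding quantum commitments. In *EUROCRYPT*, 2016.
16. H. Wu. Quantum ordinal optimization under a fixed comparison budget. arXiv:2610.15791, 2026.
17. M. Zhandry. A note on the quantum collision and set equality problems. *Quantum Inf. Comput.*, 15:557–567, 2015. arXiv:1312.1027.
18. M. Zhandry. How to record quantum queries, and applications to quantum indifferentiability. In *CRYPTO*, 2019.
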